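# The Largest Invariant Model with Exact Semidefinite Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuelbs, Lall and Pilanci showed that $\ell_2$ adversarial training of two-layer networks with degree two activations is a semidefinite program (SDP). We ask how far the model can be enlarged before this fails. If $\|x\|^2$ is supplied as an extra input, the network becomes quartic, yet adversarial training is still an exact SDP of essentially the same size. No larger invariant model has this property. In every dimension $d\ge4$, a finite-dimensional function space invariant under rigid motions has a semidefinite representable robustness constraint if and only if it consists of such networks. Apart from harmonic spaces in dimension four, the obstruction applies to the training problem itself, however the weights are parametrized. The bound $d\geq 4$ is sharp. For all other invariant models of bounded degree, adversarial training is also NP-hard.

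## 1 Introduction

Adversarial training fits a classifier to the worst perturbation of each example. Both the search for perturbations and the search for weights are usually nonconvex. Kuelbs et al. (2024) found a nonlinear model in which both can be handled exactly. A two-layer network with a degree two activation computes a quadratic function. Its weights can be convexified by the lifting of Bartan & Pilanci (2021), and an $\ell_2$ adversary by the S-procedure.

Other tractable formulations for nonlinear models are approximate. Bai et al. (2022) minimize an upper bound on the robust loss of ReLU networks, and Yadav et al. (2026) do so for kernel machines. Awasthi et al. (2019) learn quadratic classifiers against $\ell_\infty$ attacks with a loss in the radius.

This leaves a basic question: *which models admit exact semidefinite adversarial training?* The S-procedure concerns quadratics, so one might expect the answer to stop at degree two. We show that it stops at a particular space of quartics. To our knowledge the question has not been considered before.

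### 1.1 Contributions

This paper gives (1) an exact SDP for adversarial training of a strictly larger class of networks than that of Kuelbs et al., (2) a proof that, for $d\ge4$, this class is the unique largest invariant model with a semidefinite representable robustness constraint, and (3) a proof that training is NP-hard for the remaining invariant models of bounded degree. The main step in (2) shows that the cubics nonnegative on the sphere $S^3$ have no semidefinite representation. On $S^2$ they do have one (Hildebrand, 2021).

### 1.2 Paper Organization & Notation

Section 2 reviews the known results. Section 3 states the new theorems, Section 4 discusses them, and Section 5 concludes. Appendix A proves the two main theorems, using lemmas from Appendix B. Appendix C proves the hardness result.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathcal B_r(x)$ for the closed Euclidean ball of radius $r>0$ about $x$. Norms are Euclidean for vectors and spectral for matrices. The symmetric matrices of order $n$ form the space $\mathcal S^n$, with $\langle A,B\rangle=\operatorname{Tr}(AB)$. The homogeneous harmonic polynomials of degree $l$ form the space $\mathcal H_l$, and $\mathcal H_{\le3}=\mathcal H_0\oplus\dots\oplus\mathcal H_3$.

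## 2 Convex Adversarial Training and Semidefinite Representations

### 2.1 Polynomial Activation Networks

For training examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the worst-case scores of a function $f$ are
$$s_i(f)=\min_{\|\Delta\|\le r}y_if(x_i+\Delta),\qquad i\in[n].$$
Let $\sigma(t)=at^2+bt+c$ with $abc\ne0$. Let $\ell:\mathbb R^n\to\mathbb R$ be convex and nonincreasing in each coordinate, and let $\beta\ge0$. For a network $f(x)=\sum_{j=1}^m\sigma(u_j^Tx)\alpha_j$, the training problem is
$$\text{minimize}\quad \ell(s(f))+\beta\sum_{j=1}^m|\alpha_j|\qquad\text{subject to}\quad\|u_j\|=1\quad\forall j\in[m].\tag{1}$$

**Theorem 2.1 (Kuelbs et al., 2024).** *For $m\ge2(d+1)$, problem (1) is equivalent to a convex program with $n+2$ linear matrix inequalities of order $d+1$.*

### 2.2 Spectrahedral Shadows

A *spectrahedral shadow*, or simply a *shadow*, is an affine image of the solution set of a linear matrix inequality. Shadows are the sets that can serve as constraints in an SDP with auxiliary variables. They are closed under finite intersections, affine images and affine preimages.

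The following two results are closest to our classification.

**Theorem 2.2 (Scheiderer, 2018).** *For $d\ge3$, the polynomials of degree at most four that are nonnegative on a ball in $\mathbb R^d$ do not form a shadow.*

**Theorem 2.3 (Hildebrand, 2021).** *The polynomials of degree at most three that are nonnegative on $S^2\subset\mathbb R^3$ form a shadow.*

These statements do not decide the case of cubics in higher dimensions, or of proper subspaces of the quartics.

## 3 Convex Adversarial Training Beyond Degree Two

### 3.1 Norm-Augmented Networks

Put $\phi(x)=(x,\|x\|^2)\in\mathbb R^{d+1}$ and $\psi(x)=(x,\|x\|^2,1)\in\mathbb R^{d+2}$. A *norm-augmented network* is a function
$$f(x)=\sum_{j=1}^m\sigma\big(u_j^T\phi(x)\big)\alpha_j,\qquad u_j\in\mathbb R^{d+1},\ \|u_j\|=1.\tag{2}$$
Units of this kind are known as hypersphere neurons (Banarer et al., 2003). The adversary perturbs $x$, and the extra input changes with it, so the inner minimization is quartic. The networks (2) fill the space
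$$\mathcal Q=\{\psi^TF\psi:F\in\mathcal S^{d+2}\}=\operatorname{span}\{1,\ x_k,\ x_kx_l,\ \|x\|^2x_k,\ \|x\|^4\}.$$

Write vectors in $\mathbb R^{d+2}$ as $v=(\bar v,v_{d+1},v_{d+2})$, and let $e$ be the last coordinate vector. Define $J\in\mathcal S^{d+2}$ and $h_i\in\mathbb R^{d+2}$ by
$$v^TJv=\|\bar v\|^2-v_{d+1}v_{d+2},\qquad h_i=(2x_i,\,-1,\,r^2-\|x_i\|^2).$$
Then $\psi(x)^TJ\psi(x)=0$ and $h_i^T\psi(x)=r^2-\|x-x_i\|^2$. We also use a rotated second-order cone and its dual:
$$\mathcal L=\{v:\|\bar v\|^2\le v_{d+1}v_{d+2},\ v_{d+1},v_{d+2}\ge0\},$$
$$\mathcal L^*=\{\lambda:\|\bar\lambda\|^2\le4\lambda_{d+1}\lambda_{d+2},\ \lambda_{d+1},\lambda_{d+2}\ge0\}.$$

The convex program has variables $Z,Z'\in\mathcal S^{d+2}$, $w,\mu\in\mathbb R^n$ and $\lambda_i\in\mathbb R^{d+2}$. The blocks $Z_4,Z_4'$ are scalars.
$$\begin{aligned}
\text{minimize}\quad&\ell(w)+\beta(Z_4+Z_4')\\
\text{subject to}\quad&Z=\begin{bmatrix}Z_1&Z_2\\Z_2^T&Z_4\end{bmatrix}\succeq0,\qquad Z'=\begin{bmatrix}Z_1'&Z_2'\\Z_2'^T&Z_4'\end{bmatrix}\succeq0,\\
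&\operatorname{Tr}Z_1=Z_4,\qquad\operatorname{Tr}Z_1'=Z_4',\\
&\tilde Z=Z-Z',\qquad F=\begin{bmatrix}a\tilde Z_1&\tfrac b2\tilde Z_2\\\tfrac b2\tilde Z_2^T&c\tilde Z_4\end{bmatrix},\\
&y_iF-w_iee^T-\tfrac12(h_i\lambda_i^T+\lambda_ih_i^T)+\mu_iJ\succeq0,\quad\lambda_i\in\mathcal L^*\quad\forall i\in[n].
\end{aligned}\tag{3}$$

**Theorem 3.1 (Exact Training).** *For $m\ge2(d+2)$, problem (1) over norm-augmented networks has the same optimal value as (3). Every optimal solution of (3) yields a globally optimal network with $\operatorname{rank}Z^\star+\operatorname{rank}Z'^\star$ neurons. Every function in $\mathcal Q$ is a norm-augmented network with at most $2(d+2)$ neurons.*

Compared with Theorem 2.1, each matrix inequality gains one row and column, and each scalar multiplier becomes a vector in a second-order cone. The proof is in Appendices A.1 and A.2.

### 3.2 All Invariant Models

An *invariant model* is a finite-dimensional linear space $V$ of continuous functions on $\mathbb R^d$ that is closed under translations and orthogonal transformations of the input. Like the $\ell_2$ adversary, such a model has no preferred origin or axes. The polynomials of degree at most $k$ are an example. So is $\mathcal Q$, because the coordinates of $\psi$ span an invariant model.

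**Theorem 3.2 (Classification).** *Let $d\ge4$ and $r>0$, and let $V$ be an invariant model. Consider the following statements.*

1. *$V\subseteq\mathcal Q$.*
2. *The robustness constraint $\mathcal K(V)=\{(f,w)\in V\times\mathbb R:f\ge w\text{ on }\mathcal B_r(0)\}$ is a shadow.*
3. *For every finite training set there is a shadow $P\subseteq\mathbb R^n$ such that, for all convex nonincreasing $\ell$,*
$$\inf_{w\in P}\ell(w)=\inf_{f\in V}\ell(s(f)).$$

*Statements 1 and 2 are equivalent and imply statement 3. All three are equivalent if $d\ge5$ or if $V$ contains a function that is not harmonic.*

Statement 3 asks for much less than (3) provides. The constraints may have any finite size and may depend arbitrarily on the data. They need not express a regularizer or allow a classifier to be recovered. They must only be independent of the loss, as they are in Theorem 2.1. The proof is in Appendices A.3–A.5.

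Computational hardness begins at the same point.

**Theorem 3.3 (Hardness).** *Let $r=1$ and fix $k$. For each $d\ge4$, let $V_d\not\subseteq\mathcal Q$ be an invariant model of polynomials of degree at most $k$. Given a rational training set in $\mathbb R^d$ and margins $t\in\mathbb Q^n$, it is NP-hard to compute*
$$\inf_{f\in V_d}\sum_{i=1}^n\big(t_i-s_i(f)\big)_+$$
*within an additive error that is inverse polynomial in $d$.*

## 4 Examples and Consequences

**The complete list.** For $d\ge4$, exactly seven nonzero invariant models have a semidefinite representable robustness constraint (Lemma A.2):

- the constants;
- the affine functions;
- the span of the affine functions and $\|x\|^2$;
- the harmonic polynomials of degree at most two;
- all polynomials of degree at most two;
- the span of those polynomials and the functions $\|x\|^2x_k$;
- the space $\mathcal Q$.

In particular, the space of all cubics has no exact SDP, although $\mathcal Q$ has higher degree. The adversary alone causes this failure: without perturbations, hinge loss training over any $V$ is a linear program.

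**What the extra input gains.** Draw $x$ with a uniform direction and an independent uniform radius in $\{1,3,5\}$, and label the radii $+,-,+$. Along each line through the origin, the six possible points have four sign changes. Every quadratic therefore has clean error at least $1/6$. The function $(\|x\|^2-4)(\|x\|^2-16)\in\mathcal Q$ has zero robust error for all $r<1$, and no classifier achieves this at $r=1$.

**The dimension bound is sharp.** A harmonic function attains its minimum over a ball on the boundary. By Theorem 2.3, the model $\mathcal H_{\le3}$ on $\mathbb R^3$ thus satisfies statements 2 and 3. It contains $x_1x_2x_3\notin\mathcal Q$.

## 5 Conclusion

Exact semidefinite adversarial training extends from quadratic networks to norm-augmented networks, and the latter form the largest invariant model with a representable robustness constraint when $d\ge4$. An exact program for a richer architecture must therefore leave the setting of finite-dimensional invariant spaces.

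The classification in dimensions two and three remains open, as does statement 3 for the harmonic models outside $\mathcal Q$ in dimension four. It would also be useful to measure the benefit of the extra input on real data, which this paper does not do.

## A Proofs of the Main Theorems

The map $\phi$ sends a ball to the part of a paraboloid cut off by a halfspace. This gives the following replacement for the S-procedure. It is an equality version of the theorem of Sturm & Zhang (2003) on one convex quadratic and one linear constraint. Burer (2023) uses the same lifting to linearize ball constraints, with an objective that does not involve the new coordinate.

**Theorem A.1 (S-procedure with a vector multiplier).** *Let $G\in\mathcal S^{d+2}$. Then $\psi^TG\psi\ge0$ on $\mathcal B_r(x_i)$ if and only if there are $\lambda\in\mathcal L^*$ and $\mu\in\mathbb R$ with*
$$G-\tfrac12(h_i\lambda^T+\lambda h_i^T)+\mu J\succeq0.$$

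**Proof:** See Appendix B.1.

### A.1 Lower bound: lifting a network

Given a network (2), put $\hat u_j=(u_j,1)$ and
$$Z=\sum_{\alpha_j>0}\alpha_j\hat u_j\hat u_j^T,\qquad Z'=\sum_{\alpha_j<0}|\alpha_j|\hat u_j\hat u_j^T.\tag{4}$$
The trace constraints hold because $\|u_j\|=1$. Moreover $Z_4+Z_4'=\sum_j|\alpha_j|$ and $f=\psi^TF\psi$. Set $w=s(f)$ and apply Theorem A.1 to $y_iF-w_iee^T$ for each $i$. This gives a feasible point of (3) with the same objective value as the network.

### A.2 Upper bound: recovering the neurons

We use the neural decomposition of Bartan & Pilanci (2021). Take a feasible point of (3). Lemma B.1 with $A=\operatorname{diag}(I_{d+1},-1)$ writes $Z$ as a sum of $\operatorname{rank}Z$ matrices $pp^T$ with $p\neq0$ and $p^TAp=0$. Each such $p$ is a multiple of $(u,1)$ for a unit vector $u$. The same holds for $Z'$.

We obtain a network $f$ that satisfies (4) and has $\operatorname{rank}Z+\operatorname{rank}Z'\le2(d+2)$ neurons. Theorem A.1 gives $s(f)\ge w$, so its objective value is at most that of the feasible point. With Appendix A.1, this proves the first two claims of Theorem 3.1.

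For the last claim, let $f=\psi^TF\psi\in\mathcal Q$. Since $abc\ne0$, the matrix $F$ determines $\tilde Z$. Adding $\mu J$ to $F$ preserves $f$ and $\tilde Z_4$, and changes $\operatorname{Tr}\tilde Z_1$ by $\mu d/a$. We may therefore assume $\operatorname{Tr}\tilde Z_1=\tilde Z_4$. Take $Z'=t\operatorname{diag}(I_{d+1},d+1)$ and $Z=\tilde Z+Z'$ with $t$ large, and decompose as above. ∎

### A.3 Invariant models: reduction to harmonic cubics

**Lemma A.2.** *Let $d\ge4$ and let $V$ be an invariant model. Then $V$ consists of polynomials, and:*

- *if $V\not\subseteq\mathcal Q$, then $\mathcal H_{\le3}\subseteq V$;*
- *if some function in $V$ is not harmonic, then $\|x\|^2\in V$;*
- *the nonzero invariant models inside $\mathcal Q$ are the seven listed in Section 4.*

**Proof:** Being finite-dimensional, $V$ is closed under locally uniform limits. It therefore contains the mollifications of its elements. The smooth functions in $V$ thus form a dense subspace, which must be all of $V$. Taking limits of difference quotients, the partial derivatives act on $V$ as commuting operators.

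If one of them had a nonzero complex eigenvalue, the complexification of $V$ would contain a joint eigenfunction $\exp(\zeta^Tx)$ with $\zeta\ne0$. Its rotations include infinitely many distinct exponentials, which are linearly independent. This is impossible, so the partial derivatives are nilpotent and $V$ consists of polynomials.

We use the classical decomposition $\mathbb R[x]=\bigoplus_l\mathbb R[t]\otimes\mathcal H_l$, where $t=\|x\|^2$. The $\mathcal H_l$ are pairwise inequivalent, absolutely irreducible representations of $O(d)$. Hence $V=\bigoplus_lR_l\otimes\mathcal H_l$ for subspaces $R_l\subseteq\mathbb R[t]$.

Let $0\ne H\in\mathcal H_l$ and $\kappa=d+2l-2$. Taking the Laplacian shows that $H_k=x_kH-t\,\partial_kH/\kappa$ lies in $\mathcal H_{l+1}$. For $g\in R_l$,
$$\partial_k\big(g(t)H\big)=2g'(t)H_k+\big(g(t)+2tg'(t)/\kappa\big)\partial_kH.\tag{5}$$
Some $H_k$ is nonzero, since $\sum_kx_kH_k=(1-l/\kappa)tH\neq0$. If $l\ge1$, some $\partial_kH$ is nonzero as well. So $g'\in R_{l+1}$, and for $l\ge1$ the space $R_{l-1}$ contains a polynomial of the same degree as $g$.

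Let $I$ be the set of pairs $(j,l)$ such that $R_l$ contains a polynomial of degree exactly $j$. We have shown that $I$ is closed under the moves
$$(j,l)\to(j-1,l+1),\qquad(j,l)\to(j,l-1),$$
whenever the entries stay nonnegative. Combining the moves gives $(j,l)\to(j-1,l)$, so $V=\bigoplus_{(j,l)\in I}t^j\mathcal H_l$. Conversely, by (5) and Taylor's formula, every finite set closed under the moves defines an invariant model.

The space $\mathcal Q$ corresponds to $\{j+l\le2\}$. This set has seven nonempty subsets closed under the moves, and they give the list in Section 4. From any pair with $j+l\ge3$, the moves reach $(0,3)$, $(0,2)$, $(0,1)$ and $(0,0)$. From any pair with $j\ge1$, they reach $(1,0)$. ∎

### A.4 The obstruction: cubics on the three-sphere

Let $\mathcal T$ be the space of polynomials in $\xi\in\mathbb R^3$ of degree at most four whose quartic part is divisible by $\|\xi\|^2$. It is closed under translations and dilations. Let $\mathcal T_+$ be its cone of nonnegative polynomials.

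The next construction uses the symmetry of a quartic of Choi & Lam (1977). It is guided by Blekherman's (2012) description of the boundary of the cone of sums of squares.

**Lemma A.3.** *Some $p^\circ\in\mathcal T_+$ is not a sum of squares of polynomials.*

**Proof:** For $z\in\mathbb R^3$, let
$$g(z)=(\|z\|^2-1)^2+\tfrac12\big(z_2z_3-\tfrac12z_1\big)^2+\tfrac94\big(z_1z_3-\tfrac12z_2\big)^2+\tfrac12\big(z_1z_2-\tfrac12z_3\big)^2.$$
Its quartic part factors as
$$(z_1^2+2z_2^2+4z_3^2)\big(z_1^2+\tfrac12z_2^2+\tfrac14z_3^2\big).\tag{6}$$

Below, $\{i,j,k\}=\{1,2,3\}$. A real zero of $g$ would satisfy $\|z\|=1$ and $z_k^2=2z_1z_2z_3$ for all $k$, so that $z_k^2=1/3$. This contradicts $|z_iz_j|=|z_k|/2$. Since $g$ is coercive, $\eta=\min g$ is positive.

Define a linear functional $\Lambda$ on polynomials of degree at most four by
$$\Lambda(1)=3,\quad\Lambda(z_k^2)=1,\quad\Lambda(z_1z_2z_3)=\Lambda(z_k^4)=\tfrac12,\quad\Lambda(z_i^2z_j^2)=\tfrac14,$$
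with value zero on the other monomials. For a general quadratic $q=q_0+\sum_k(A_kz_k^2+B_kz_k+C_kz_iz_j)$, expansion gives
$$\Lambda(q^2)=3\Big(q_0+\tfrac13\sum_kA_k\Big)^2+\tfrac1{12}\sum_{i<j}(A_i-A_j)^2+\sum_k\big(B_k+\tfrac12C_k\big)^2\ge0.$$
This vanishes for each of the four quadratics squared in $g$. Hence $\Lambda(g-\eta)=-3\eta<0$. A quartic that is a sum of squares is a sum of squares of quadratics, so the nonnegative polynomial $g-\eta$ is not a sum of squares. By (6), the substitution $\xi=(z_1,\sqrt2z_2,2z_3)$ turns it into an element $p^\circ$ of $\mathcal T_+$. ∎

The passage from such a polynomial to nonrepresentability is the method of Scheiderer (2018); see also Fawzi (2021) and Bettiol et al. (2021). We give the argument in full.

**Lemma A.4.** *$\mathcal T_+$ is not a shadow.*

**Proof:** Suppose it is, and take $\rho$ and $M$ from Lemma B.2. Evaluation at $\xi$ is nonnegative on $\mathcal T_+$. So for each $\xi$ there is a square matrix $N$ with
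$$\rho(\theta)(\xi)=\langle M(\theta),NN^T\rangle\quad\text{for all }\theta.$$
This condition is semialgebraic in $(\xi,N)$. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on $\mathbb R^3$ is real analytic on some open ball (Bochnak et al., 1998). We may thus choose $N=N(\xi)$ analytic on an open ball $U$ with center $\xi_0$.

Let $E$ be the finite-dimensional space of functions on $U$ spanned by the entries of $N$. Every $p\in\mathcal T_+$ equals $\rho(\theta)$ for some $\theta$ with $M(\theta)\succeq0$. Then $p(\xi)=\|M(\theta)^{1/2}N(\xi)\|_F^2$ on $U$, so $p$ is a sum of squares of elements of $E$.

Choose a basis $b_1,\dots,b_s$ of $E$ adapted to the filtration by order of vanishing at $\xi_0$. The lowest-order homogeneous Taylor terms $\bar b_k$, of degrees $\nu_k$, are then linearly independent. As $\epsilon\downarrow0$,
$$b_k^\epsilon(\xi):=\epsilon^{-\nu_k}b_k(\xi_0+\epsilon\xi)\longrightarrow\bar b_k(\xi)$$
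uniformly on the unit ball $D$.

The polynomial $p^\circ((\xi-\xi_0)/\epsilon)$ lies in $\mathcal T_+$. For small $\epsilon$ there is therefore a matrix $G_\epsilon\succeq0$ with
$$p^\circ=(b^\epsilon)^TG_\epsilon b^\epsilon\quad\text{on }D.$$
Integrating gives $\int_Dp^\circ=\langle G_\epsilon,\int_Db^\epsilon(b^\epsilon)^T\rangle$. The second matrix converges to $\int_D\bar b\bar b^T\succ0$, so $G_\epsilon$ stays bounded. A limit point $G\succeq0$ satisfies $p^\circ=\bar b^TG\bar b$ on $D$, and hence identically. This contradicts Lemma A.3. ∎

For $d\ge4$, let $\Sigma=rS^3\times\{0\}\subset\mathbb R^4\times\mathbb R^{d-4}$.

**Corollary A.5.** *The cone $\{g\in\mathcal H_{\le3}:g\ge0\text{ on }\Sigma\}$ is not a shadow.*

**Proof:** The inverse stereographic projection $\pi(\xi)=(2\xi,\|\xi\|^2-1)/(1+\|\xi\|^2)$ has dense image in $S^3$, and
$$\frac{(\xi,\|\xi\|^2,1)}{1+\|\xi\|^2}=\tfrac12(\pi_1,\pi_2,\pi_3,1+\pi_4,1-\pi_4).$$
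Every $p\in\mathcal T$ is a cubic form in $(\xi,\|\xi\|^2,1)$. Hence $p(\xi)/(1+\|\xi\|^2)^3$ is a polynomial of degree at most three in $\pi(\xi)$.

On a sphere in $\mathbb R^4$, such a polynomial agrees with a unique harmonic polynomial of degree at most three. The latter remains harmonic as a function of the first four coordinates of $\mathbb R^d$. This gives a linear map $p\mapsto g_p\in\mathcal H_{\le3}$ with
$$g_p(r\pi(\xi),0)=p(\xi)/(1+\|\xi\|^2)^3.$$
The preimage of the stated cone is $\mathcal T_+$, and Lemma A.4 applies. ∎

### A.5 From one ball to a training set

We now prove Theorem 3.2. For a training set, write
$$W=\{w:w\le s(f)\text{ for some }f\in V\}.$$

**Statement 1 implies 2.** This follows from Theorem A.1, since the second-order cone $\mathcal L^*$ is a shadow.

**Statement 2 implies 3.** The inequality $w_i\le s_i(f)$ says that $(y_if(x_i+\cdot),w_i)\in\mathcal K(V)$. So $W$ is a shadow, and we take $P=W$.

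**Statement 2 implies 1 when $d=4$.** If $V\not\subseteq\mathcal Q$, then $\mathcal H_{\le3}\subseteq V$. By the minimum principle, $g\in\mathcal H_{\le3}$ is nonnegative on $\Sigma$ exactly when $(g,0)\in\mathcal K(V)$. Corollary A.5 shows that $\mathcal K(V)$ is not a shadow.

**Statement 3 implies 1 when $d\ge5$ or $V$ is not harmonic.** Suppose $V\not\subseteq\mathcal Q$. We construct a training set for which a tangent cone of $W$ contains the obstruction of Corollary A.5. Let
$$f_0(x)=-\sum_{k\le4}x_k^2+\frac4{d-4}\sum_{k>4}x_k^2,$$
omitting the second term if $d=4$. This function is harmonic for $d\ge5$ and equals $-\|x\|^2$ for $d=4$. In both cases $f_0\in V$ by Lemma A.2. Its set of minimizers on $\mathcal B_r(0)$ is $\Sigma$.

*The training set.* Let $N=\dim V+1$. The set $\Omega=\{q:\|\nabla f_0(q)\|>r\|\nabla^2f_0\|\}$ is open and unbounded. Choose $q_1,\dots,q_N\in\Omega$ at distance more than $4r$ from each other and from the origin. Since $V$ consists of polynomials, a generic choice makes any $N-1$ of the evaluations at these points a basis of $V^*$. There is then a relation
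$$\sum_{k=1}^N\theta_ky_kg(q_k)=0\quad\forall g\in V,\qquad\text{with }\theta_k>0,\ y_k\in\{\pm1\}.\tag{7}$$
Take $(0,+1)$ as example $0$. As example $k$, take the point $q_k+y_kr\nabla f_0(q_k)/\|\nabla f_0(q_k)\|$ with label $y_k$. The perturbation balls are pairwise disjoint. By Lemma B.3, $q_k$ is the unique minimizer of $y_kf_0$ on ball $k$.

*The tangent cone.* By Danskin's formula, the directional derivatives of the scores at $f_0$ are
$$s_0'(g)=\min_\Sigma g,\qquad s_k'(g)=y_kg(q_k)\quad(k\in[N]).$$
Let $T=\{v:v\le s'(g)\text{ for some }g\in V\}$. This is a convex cone. It is also closed: by (7), lower bounds on the numbers $y_kg(q_k)$ confine $g$ to a bounded set.

We claim that $T$ is the closed conic hull of $W-s(f_0)$. Evaluating $f$ at the minimizers for $f_0$ gives $s(f)\le s(f_0)+s'(f-f_0)$, so $W-s(f_0)\subseteq T$. Conversely, if $v\le s'(g)$, then
$$w_\epsilon=s(f_0+\epsilon g)+\epsilon(v-s'(g))\in W\quad\text{and}\quad\frac{w_\epsilon-s(f_0)}{\epsilon}\to v\quad\text{as }\epsilon\downarrow0.$$

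*The contradiction.* Suppose $P$ is as in statement 3. Apply that statement to the losses $\ell(w)=\sum_i(t_i-w_i)_+$. The infimum over $P$ vanishes exactly when $t$ lies in the closure of $P-\mathbb R_+^{N+1}$. The infimum over $V$ vanishes exactly when $t$ lies in the closure of $W$. The two closures are thus equal. So $T$ is the closed conic hull of the shadow $P-\mathbb R_+^{N+1}-s(f_0)$, and is a shadow by Lemma B.2.

For $g\in\mathcal H_{\le3}$ we have
$$\big(0,y_1g(q_1),\dots,y_Ng(q_N)\big)\in T\iff g\ge0\text{ on }\Sigma.$$
Indeed, a witness $\tilde g\in V$ for the left side satisfies $y_k(\tilde g-g)(q_k)\ge0$ for all $k$, and (7) forces $\tilde g=g$. The cone of Corollary A.5 is therefore a linear preimage of $T$, a contradiction.

For $d\ge5$, the implication from 2 to 1 follows by passing through 3. ∎

## B Proofs of Useful Lemmas

### B.1 Proof of the S-procedure with a Vector Multiplier

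Write $h=h_i$ and $\mathcal B=\mathcal B_r(x_i)$. For sufficiency, evaluate the matrix inequality at $\psi(x)\in\mathcal L$. This gives $\psi^TG\psi\ge(h^T\psi)(\lambda^T\psi)\ge0$ on $\mathcal B$.

For necessity we adapt the decomposition argument of Sturm & Zhang (2003). Call $v$ *admissible* if $v\in\mathcal L$, $v^TJv=0$ and $h^Tv\ge0$. A nonzero admissible $v$ has $v_{d+2}>0$, since otherwise $\bar v=0$ and $h^Tv=-v_{d+1}<0$. It is therefore a positive multiple of $\psi(x)$ for some $x\in\mathcal B$, and so $v^TGv\ge0$. Note also that $\{v:v^TJv\le0\}=\mathcal L\cup-\mathcal L$. In particular, a vector with $v^TJv=h^Tv=0$ is admissible up to sign.

We claim that every matrix in
$$\mathcal M=\{X\succeq0:\langle J,X\rangle=0,\ Xh\in\mathcal L\}$$
is a sum of matrices $vv^T$ with $v$ admissible. If $Xh=0$, this follows from Lemma B.1 with $A=J$.

Otherwise put $z=Xh/\sqrt{h^TXh}\in\mathcal L$ and $Y=X-zz^T$. Then
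$$h^Tz>0,\qquad Y\succeq0,\qquad Yh=0,\qquad\delta:=\langle J,Y\rangle=-z^TJz\ge0.$$
If $\delta=0$, then $z$ is admissible and the previous case applies to $Y$.

If $\delta>0$, Lemma B.1 gives $Y=\sum_{j=1}^kp_jp_j^T$ with $p_j^TJp_j=\delta/k$ and $h^Tp_j=0$. Put $\hat z=z/\sqrt k$, so that $X=\sum_j(\hat z\hat z^T+p_jp_j^T)$. Fix $j$ and let $v(t)=\hat z+tp_j$. The quadratic
$$v(t)^TJv(t)=(\delta/k)(t^2-1)+2t\,\hat z^TJp_j$$
has roots $\tau>0$ and $-1/\tau$. Between them, $v(t)$ lies in $\mathcal L\cup-\mathcal L$ and has $h^Tv(t)>0$. It thus avoids the origin and stays in $\mathcal L$, so both endpoints are admissible. The claim follows from
$$\hat z\hat z^T+p_jp_j^T=\frac{v(\tau)v(\tau)^T+\tau^2\,v(-1/\tau)v(-1/\tau)^T}{1+\tau^2}.$$

Consequently the conic program $\min_{X\in\mathcal M}\langle G,X\rangle$ has value zero. The matrix $X_0=\int_{\mathcal B}\psi\psi^T$ is strictly feasible. It is positive definite, it satisfies $\langle J,X_0\rangle=0$, and $X_0h=\int_{\mathcal B}(h^T\psi)\psi$ lies in the interior of $\mathcal L$ by the strict Cauchy–Schwarz inequality. Strong conic duality now supplies $\lambda$ and $\mu$. ∎

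### B.2 Other Lemmas

**Lemma B.1 (Sturm & Zhang, 2003).** *Let $Y\succeq0$ have rank $k\geq1$ and let $A$ be symmetric. Then $Y=\sum_{j=1}^kp_jp_j^T$ with $p_j^TAp_j=\langle A,Y\rangle/k$ for all $j$.*

**Proof:** Start from any decomposition with $k$ terms. If the values $p_j^TAp_j$ are unequal, one is above their mean and another is below it. Rotating the corresponding pair of vectors preserves $Y$, and at some angle one value equals the mean. Set that vector aside and repeat. ∎

The next lemma is standard; see Gouveia & Netzer (2011).

**Lemma B.2.** *A nonempty shadow $C$ can be written as $\{\rho(\theta):M(\theta)\succeq0\}$, with $\rho$ and $M$ affine, so that a linear functional $L$ is nonnegative on $C$ if and only if $L\circ\rho=\langle M(\cdot),Y\rangle$ for some $Y\succeq0$. In particular, the closed conic hull of $C$ is a shadow.*

**Proof:** Take any representation and restrict $\theta$ to the affine hull of the feasible set. The kernel of $M$ at a relative interior point is contained in the kernel at every feasible point, and hence at every point of the affine hull. Compressing $M$ to the orthogonal complement of this kernel makes the inequality strictly feasible.

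By strong duality, $L\ge0$ on $C$ exactly when $L\circ\rho=\langle M(\cdot),Y\rangle+y_0$ with $Y\succeq0$ and $y_0\ge0$. Append a diagonal entry $1$ to $M$ to absorb $y_0$. This describes the dual cone $C^*$ as a shadow. Applying the result again shows that $C^{**}$, the closed conic hull, is a shadow. ∎

**Lemma B.3.** *Let $g$ be a polynomial with $\|\nabla^2g\|\le L$ on $\mathcal B_{2r}(q)$ and $\|\nabla g(q)\|>rL$. Let $\nu=\nabla g(q)/\|\nabla g(q)\|$ and $y\in\{\pm1\}$. Then $q$ is the unique minimizer of $yg$ on $\mathcal B_r(q+yr\nu)$.*

**Proof:** A point $q+\Delta$ lies in this ball exactly when $\|\Delta\|^2\le2ry\nu^T\Delta$. For such a point, Taylor's theorem gives
$$yg(q+\Delta)-yg(q)\ge\tfrac12\big(\|\nabla g(q)\|/r-L\big)\|\Delta\|^2.\qquad∎$$

## C Hardness of Training Outside $\mathcal Q$

We prove Theorem 3.3 by reduction from the clique problem. Take a graph with at least one edge and clique number $\omega$, and a target $\omega_0\ge3$ no larger than the number of vertices. Introduce a variable for each vertex and each edge, $d\geq4$ in total, and put
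$$p(x)=\sum_{\text{edges }\{i,j\}}x_ix_jx_{ij}.$$
Nesterov (2003), using the Motzkin–Straus theorem, showed that
$$\max_{\|x\|\le1}p(x)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$
We can therefore compute rationals $\theta$ and $\epsilon=\Omega(d^{-2})$ such that the minimum of $g=\theta-p$ on $\mathcal B_1(0)$ is nonnegative if $\omega<\omega_0$, and at most $-\epsilon$ otherwise. The cubic $g$ is multilinear, hence harmonic. By Lemma A.2 it lies in $V_d$.

**An interpolation grid.** Let $R=d(k+3)$ and fix an edge $\{i,j\}$. Let $q^0$ have entry $R$ in coordinates $i$ and $j$, and zero elsewhere. Consider the points $q=q^0+\gamma$ with $\gamma\in\mathbb Z_{\ge0}^d$ and $\sum_l\gamma_l\le k$. There are at most $(d+1)^k$ of them. Newton's interpolation formula shows that every polynomial $u$ of degree at most $k$ satisfies
$$\max_{\mathcal B_1(0)}|u|\le C\max_q|u(q)|,\qquad C=\big(2(d+1)(R+k+1)\big)^k.\tag{8}$$
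Indeed, each finite difference in that formula is at most $2^k\max_q|u(q)|$ in absolute value, and each product of binomial coefficients is at most $(R+k+1)^k$. Put $\eta=\epsilon/(2C+2)$, which is inverse polynomial in $d$.

**The training set.** At each grid point, $\|\nabla g(q)\|\ge q_iq_j\ge R^2$. Each entry of $\nabla^2p$ is zero or a single variable, so $\|\nabla^2g\|\le d(R+k+2)<R^2$ on $\mathcal B_2(q)$. By Lemma B.3, $q$ minimizes $yg$ on $\mathcal B_1(q+y\nu)$ for both signs $y$, where $\nu$ is the unit gradient at $q$.

The Lipschitz constant of $g$ on $\mathcal B_2(q)$ is polynomial in $d$. We can thus compute a rational $\tilde\nu$ close to $\nu$, with $\|\tilde\nu\|\le1$, such that $yg\ge yg(q)-\eta$ on $\mathcal B_1(q+y\tilde\nu)$ for both signs. Both balls still contain $q$.

For every grid point $q$ and both signs $y$, include the example $(q+y\tilde\nu,y)$ with margin $t=yg(q)-\eta$. Also include $(0,+1)$ with margin $0$. The construction takes polynomial time.

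**The gap.** If $\omega<\omega_0$, then $f=g$ has zero loss. Conversely, suppose some $f\in V_d$ has loss at most $\eta$. Then $|f(q)-g(q)|\le2\eta$ on the grid, and $f\ge-\eta$ on $\mathcal B_1(0)$. By (8),
$$g\ge-(2C+1)\eta>-\epsilon\quad\text{on }\mathcal B_1(0),$$
so $\omega<\omega_0$. The optimal loss is therefore zero when $\omega<\omega_0$ and at least $\eta$ otherwise. Computing it within $\eta/3$ decides the clique instance. ∎
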